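\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tar}{\bar{\boldsymbol\rho}}
\newcommand{\GHZ}{\mathbf{GHZ}}
\newcommand{\Prep}{\mathsf{Prep}}
\newcommand{\Test}{\mathsf{Test}}

\begin{document}

\title{Asymptotically time-optimal feedback stabilization of GHZ states
with one $x$-type measurement and weak single-qubit fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
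In this paper, we determine to leading order in $n$ the time needed to bring
$n$ qubits from the maximally mixed state to a Greenberger-Horne-Zeilinger (GHZ)
state by diffusive measurements and Hamiltonian feedback. For Hermitian
measurement operators $L_k$ with efficiencies $\eta_k$, let
$\Gamma=\sum_k\eta_k\|L_k\|^2$ and $T_n=n\log 2/(2\Gamma)$. We show that the mean
fidelity at time $\theta T_n$, $\theta<1$, is at most $2^{-n(1-\sqrt\theta)^2}$,
however strong and non-local the control is. We then show that this limit is
attained without any $z$-type measurement. It suffices to measure the single
observable $\sigma_x^{\otimes n}$, with any fixed positive efficiency, and to
apply individually addressed single-qubit fields under any fixed amplitude
bound, the free Hamiltonian being zero. For this system the exponent
$(1-\sqrt\theta)^2$ is exact. Moreover, for every $\theta>1$ and all large $n$,
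a switching controller with memory stabilizes the target exponentially, in mean
and almost surely. From any initial state, the mean distance to the target is at
most $\sqrt2\,e^{-ct}$ for $t\geq\theta T_n$, with $c>0$ independent of $n$.
\end{abstract}

\section{Introduction}

The GHZ states~\cite{GHZ} are the basic example of multipartite entanglement,
and their applications call for registers with many qubits. One way to produce
and hold them is to measure the register continuously and to feed the record
back into the Hamiltonian. The conditional state then solves a stochastic master
equation~\cite{BG}, and the task becomes a problem of stochastic stabilization.

For two qubits, this problem was treated in~\cite{MvH,LAM2}. Liang, Amini and
Mason~\cite{LAM} obtained almost sure exponential stabilization for $n$ qubits.
They use $z$-type measurements, which separate the $2^{n-1}$ pairs of GHZ states,
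and the $x$-type measurement $\sigma_x^{\otimes n}$, which separates the two
states of each pair. They also discuss whether the $x$-type channel can be
removed. Later work includes robustness to model errors~\cite{LA} and switching
between dissipative dynamics~\cite{LGT}; see the review~\cite{LZGD}. Locally
optimal feedback is studied in~\cite{ZMW}, and obstructions for quasi-local
dissipation in~\cite{TV,MS}. The rates in~\cite{LAM} for the closed loop are
Lyapunov exponents at fixed $n$. They do not say how long a large register takes
to approach the target, nor how good this time could be.

Speed is the main concern of the literature on rapid purification and
readout~\cite{J,CWJ,CDW,Til}, where the control usually consists of instantaneous
unitary operations. In that setting, it is noted in~\cite{CWJ} that an observable
with two distinct eigenvalues suffices for purification. Sharp bounds on the
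decay of impurity moments under arbitrary Hamiltonian feedback were recently
proved in~\cite{LWLM}. These bounds are uniform in the dimension, so they do not
detect a delay that grows with $n$.

In this paper we find the optimal time, with its constant, and we show that it is
reached after removing all the $z$-type channels. Let $\Gamma$ be the total
measurement strength and $T_n=n\log2/(2\Gamma)$.
\begin{itemize}
\item From the maximally mixed state, no Hermitian measurement operators of total
strength $\Gamma$ and no Hamiltonian feedback give a mean fidelity above
$2^{-n(1-\sqrt\theta)^2}$ at time $\theta T_n$, $\theta<1$
(Theorem~\ref{thm:limit}).
\item Suppose that only the $x$-type channel is present, and that the Hamiltonian
consists of independently controlled single-qubit fields bounded by a fixed
$U>0$. For $\theta>1$ and large $n$, a switching controller makes the mean
distance to the target exponentially small from time $\theta T_n$ on, with a rate
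independent of $n$ (Theorem~\ref{thm:main}).
\item The same system attains the exponent $(1-\sqrt\theta)^2$ for every
$\theta\in(0,1)$ (Theorem~\ref{thm:sharp}).
\end{itemize}
The best fidelity therefore has a cutoff at $T_n$. At fixed $\Gamma$, neither more
channels, nor better detectors, nor strong many-body control can move it. To our
knowledge, neither this cutoff nor exponential stabilization of GHZ states from
the $x$-type channel and single-qubit fields was known. Our controller is more
complex than that of~\cite{LAM}: it has $2n$ inputs, a clock and a memory, whereas
theirs is one smooth function of the state.

Our approach treats the detector as a communication line. The number $2\Gamma$ is
the capacity of the corresponding white Gaussian noise channel~\cite{Gal}, and the
lower bound is a non-commutative form of the moment argument behind Arimoto's
strong converse~\cite{Ari}. The main difficulty is the construction. To signal at
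capacity, the register must change the sign of $\sigma_x^{\otimes n}$ much faster
than it is measured, while each qubit turns slowly. We use the fact that tiny
rotations of many qubits give a fast query to a high binary digit of a Hamming
weight, once the lower digits have been dealt with. A coin-weighing matrix places
almost all of the $n$ unknown bits in such digits. The matrix is the classical one
of Lindstr\"om~\cite{Lin}, see also~\cite{CM}. We also borrow the reading of a phase
digit by digit~\cite{Kit}, random linear codes~\cite{Gal}, the change of measure
of~\cite{DK}, the testing of GHZ states by randomly rotated parities~\cite{Pap}, and
switching according to the fidelity~\cite{MvH}.

Section~\ref{sec:sys} presents the model and Section~\ref{sec:limit} the lower
bound. Section~\ref{sec:stab} constructs the controller and proves exponential
stabilization. Section~\ref{sec:sharp} treats times before the cutoff. Two
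computations are left to the appendices.

\textit{Notations:}
We write $\ii$ for the imaginary unit, $\mathds 1$ for the identity, $\|\cdot\|$
for the operator norm and $\log$ for the natural logarithm. The Pauli matrices on
qubit $j$ are $\sigma_x^{(j)}$ and $\sigma_z^{(j)}$, and
$L_x:=\sigma_x^{\otimes n}$. The canonical basis of $\mathbb R^n$ is
$\mathbf e_1,\dots,\mathbf e_n$. For $\gamma,v\in\Ft^r$, the product
$\gamma\cdot v$ is taken modulo $2$.

\section{Multi-qubit systems with a given measurement strength}
\label{sec:sys}

Let $n\geq2$ and $N=2^n$, and let $\mathcal S_N$ be the set of $N\times N$ density
matrices. As in~\cite{LAM}, the state and the records $Y_k$ satisfy
\begin{equation}
\begin{split}
d\rho_t&=-\ii[H_t,\rho_t]dt+\sum_{k=1}^mF_k(\rho_t)dt
+\sum_{k=1}^m\sqrt{\eta_k}\,G_k(\rho_t)dW_k(t),\\
dY_k(t)&=2\sqrt{\eta_k}\,\Tr(L_k\rho_t)dt+dW_k(t).
\end{split}
\label{SME}
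\end{equation}
Here $L_k=L_k^*$, $\eta_k\in(0,1]$, the $W_k$ are independent Wiener processes, and
\[
F_k(\rho):=L_k\rho L_k-\tfrac12(L_k^2\rho+\rho L_k^2),\qquad
G_k(\rho):=L_k\rho+\rho L_k-2\Tr(L_k\rho)\rho .
\]
A \emph{controller} is a bounded Hermitian process $H_t$, progressively measurable
for the filtration $(\mathcal F_t)$ generated by $Y$ and by an auxiliary random
seed. It may depend on $\rho_0$, and hence on $\rho_t$. This includes the feedback
laws of~\cite{LAM}, together with any free Hamiltonian.

We use the standard linear form of~\eqref{SME}, see~\cite{BG}. Under a reference
probability $\Qb$, the record $Y$ is a Wiener process independent of the seed. The
solution of
\begin{equation}
d\tilde\rho_t=-\ii[H_t,\tilde\rho_t]dt+\sum_kF_k(\tilde\rho_t)dt
+\sum_k\sqrt{\eta_k}(L_k\tilde\rho_t+\tilde\rho_tL_k)dY_k(t),
\qquad\tilde\rho_0=\rho_0,
\label{lin}
\end{equation}
is positive semidefinite. The physical probability $\Pb$ has density
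$\Tr(\tilde\rho_t)$ with respect to $\Qb$ on $\mathcal F_t$, and
$\rho_t=\tilde\rho_t/\Tr(\tilde\rho_t)$.

Rescaling the $L_k$ rescales time, so different schemes must be compared at equal
strength. We assume that some $L_k$ is non-zero and set
\[
\Gamma:=\sum_{k=1}^m\eta_k\|L_k\|^2,\qquad T_n:=\frac{n\log2}{2\Gamma}.
\]

Let $\mathbb B:=\{b\in\{0,1\}^n\,|\,b_1=0\}$, and let $\bar b$ be the bitwise
complement of $b$. The GHZ states are
$\GHZ_b^x=\mathrm{ghz}_b^x(\mathrm{ghz}_b^x)^*$, where
\[
\mathrm{ghz}^x_b:=\tfrac1{\sqrt2}\big(|b\rangle+x|\bar b\rangle\big),\qquad
b\in\mathbb B,\quad x\in\{+1,-1\}.
\]
These vectors form an orthonormal basis and
$L_x\mathrm{ghz}_b^x=x\,\mathrm{ghz}_b^x$. We call $(b,x)$ the \emph{label} and $b$
the \emph{sector}. The target is $\tar:=\GHZ_0^{+1}$.

The lower bound holds in the generality above. The constructions are carried out
under the following restrictions, where $M>0$, $\eta\in(0,1]$ and $U>0$ are
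arbitrary and do not depend on $n$.
\begin{enumerate}
\item[\textbf{(A1)}] $m=1$, $L_1=\sqrt M L_x$ and $\eta_1=\eta$, so that
$\Gamma=\eta M$.
\item[\textbf{(A2)}]
$H_t=\sum_{j=1}^n\big(u_j(t)\sigma_z^{(j)}+u'_j(t)\sigma_x^{(j)}\big)$ with
$|u_j(t)|,|u'_j(t)|\leq U$.
\end{enumerate}
Every GHZ state is conjugate to $\tar$ by a product of Pauli matrices. Such a
conjugation changes only the signs of $L_x$ and of the inputs, so the choice of
target entails no loss of generality.

The Bures distance to the target is
$d_B(\rho,\tar)=(2-2\sqrt{\Tr(\rho\tar)})^{1/2}$. It satisfies
\begin{equation}
D(\rho)\leq d_B(\rho,\tar)\leq\sqrt2\,D(\rho),\qquad
D(\rho):=\sqrt{1-\Tr(\rho\tar)}.
\label{bures}
\end{equation}

\begin{definition}[see~\cite{LAM}]
Suppose that $\tar$ is invariant for the closed loop. It is
\begin{enumerate}
\item \emph{locally stable in probability} if, for each $R>0$,
$\Pb(\sup_{t\geq0}d_B(\rho_t,\tar)\geq R)\to0$ as $\rho_0\to\tar$;
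\item \emph{exponentially stable in mean}, with average Lyapunov exponent at most
$-c<0$, if $\E\,d_B(\rho_t,\tar)\leq C\,d_B(\rho_0,\tar)e^{-ct}$ for some $C$ and all
$\rho_0$ and $t$;
\item \emph{almost surely exponentially stable}, with sample Lyapunov exponent at
most $-c<0$, if $\limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\tar)\leq-c$ a.s.\ for all
$\rho_0$.
\end{enumerate}
\end{definition}

We will often use the Azuma-Hoeffding inequality in the following form. If
$\Delta_1,\dots,\Delta_l\in[-1,1]$ are adapted and each has conditional mean at least
$\chi>0$ given the past, then
\begin{equation}
\Pb(\Delta_1+\dots+\Delta_l\leq0)\leq e^{-l\chi^2/2}.
\label{azuma}
\end{equation}

\section{A speed limit for quantum state reduction}
\label{sec:limit}

In this section we do not assume \textbf{(A1)} or \textbf{(A2)}. We bound the
largest eigenvalue of the state, and hence its fidelity with every pure state.

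\begin{theorem}[Speed limit]
Consider System~\eqref{SME} with $\rho_0=\mathds 1/N$ and any controller. For
$\theta\in(0,1)$ and every stopping time $\tau\leq\theta T_n$,
\[
\E\,\Tr(\rho_\tau\tar)\leq\E\|\rho_\tau\|\leq2^{-n(1-\sqrt\theta)^2}.
\]
\label{thm:limit}
\end{theorem}
\begin{proof}
Let $R_t$ be the invertible solution of
$dR_t=-(\ii H_t+\frac12\sum_kL_k^2)R_tdt+\sum_k\sqrt{\eta_k}L_kR_tdY_k$ with
$R_0=\mathds 1$. Variation of constants in~\eqref{lin} gives
\[
\tilde\rho_t=R_t\Big(\rho_0+\sum_k(1-\eta_k)\int_0^t
R_s^{-1}L_k\tilde\rho_sL_k(R_s^{-1})^*ds\Big)R_t^*>0 .
\]
We may thus apply It\^o's formula to $\Tr(\tilde\rho_t^\alpha)$ for any $\alpha>1$.
We show in Appendix~\ref{app:drift} that, under $\Qb$,
\begin{equation}
\text{drift of }\Tr(\tilde\rho_t^\alpha)\ \leq\
2\Gamma\alpha(\alpha-1)\Tr(\tilde\rho_t^\alpha).
\label{drift}
\end{equation}
Hence $e^{-2\Gamma\alpha(\alpha-1)t}\Tr(\tilde\rho_t^\alpha)$ is a positive
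$\Qb$-supermartingale with initial value $N^{1-\alpha}$. By Jensen's inequality and
optional stopping,
\[
\E\|\rho_\tau\|=\E_\Qb\|\tilde\rho_\tau\|
\leq\big(\E_\Qb\Tr(\tilde\rho_\tau^\alpha)\big)^{1/\alpha}
\leq N^{(1-\alpha)/\alpha}e^{2\Gamma(\alpha-1)\theta T_n}
=N^{(\alpha-1)(\theta-1/\alpha)}.
\]
The choice $\alpha=\theta^{-1/2}$ gives the result.
\end{proof}

In particular, the probability that the fidelity reaches $1/2$ by time
$\theta T_n$ is at most $2^{1-n(1-\sqrt\theta)^2}$.

\section{Global exponential stabilization with only the $x$-type measurement}
\label{sec:stab}

From now on we assume \textbf{(A1)}. We first reduce a class of controllers to a
classical hidden Markov chain, and we show how to extract parities of the sector
from this chain. We then build one procedure that reaches the target and one that
tests it. The controller switches between the two. All constants may depend on $M$,
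$\eta$ and $U$, but not on $n$.

\subsection{Preliminary results on elementary operations}

We use three operations.
\begin{itemize}
\item A \emph{readout} of length $\delta$. We set $H=0$. The output $y$ is the
increment of $Y$ divided by $\sqrt\delta$.
\item A \emph{pulse} of length $\tau$ with weights $a\in\mathbb R^n$. We set
$H=\varsigma\frac{\pi}{2\tau}\sum_ja_j\sigma_z^{(j)}$, where $\varsigma=\pm1$ is a
fresh fair sign. This satisfies \textbf{(A2)} if $\|a\|_\infty\leq2U\tau/\pi$. The
\emph{index} of the pulse in the sector $b$ is
\[
\kappa(a,b):=\sum_ja_j(-1)^{b_j}.
\]
\item A \emph{flip} by $\hat b\in\mathbb B$. We set
$H=U\sum_j\hat b_j\sigma_x^{(j)}$ for a time $\pi/(2U)$.
\end{itemize}
The measurement stays on during pulses and flips, but they have no output. A
\emph{procedure} is a finite sequence of operations satisfying \textbf{(A2)}, whose
types and lengths are fixed in advance. The parameters $a$ and $\hat b$ may depend on
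earlier outputs and on independent random bits. They do not depend on the signs
$\varsigma$ or on the rest of the record.

For $\kappa\in\mathbb R$ and $\Omega:=\sqrt{\pi^2\kappa^2-M^2\tau^2}$, which may be
imaginary, let
\[
\lambda_\tau(\kappa):=e^{-M\tau}\Big(\cos\Omega+M\tau\frac{\sin\Omega}{\Omega}\Big).
\]

\begin{lemma}
Given a procedure of duration $T$, run it on a classical label $(b,x)$ with initial
law $\Tr(\rho_0\GHZ_b^x)$, according to the following rules.
\begin{enumerate}
\item[(i)] A readout keeps the label and outputs $y=2\sqrt{\Gamma\delta}\,x+\xi$, where
$\xi$ is a fresh standard Gaussian variable.
\item[(ii)] A pulse keeps $b$ and changes the sign of $x$ with probability
$\frac12\big(1-\lambda_\tau(\kappa(a,b))\big)$.
\item[(iii)] A flip keeps $x$ and replaces $b$ by $b+\hat b$ modulo $2$.
\end{enumerate}
Then, for every event $\mathcal A$ determined by the outputs and the random bits,
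$\E\big(1_{\mathcal A}\Tr(\rho_T\GHZ_b^x)\big)$ is the probability, in this classical
chain, that $\mathcal A$ occurs and the final label is $(b,x)$.
\label{lem:chain}
\end{lemma}
\begin{proof}
We have $\E(1_{\mathcal A}\rho_T)=\E_\Qb(1_{\mathcal A}\tilde\rho_T)$. Under $\Qb$, the
signs and the increments of $Y$ on successive intervals are independent. Given the
outputs and the random bits, the mean of $\tilde\rho_T$ is therefore obtained from
$\rho_0$ by composing the averaged linear maps of the operations. It suffices to show
that each of these maps acts on the diagonal entries $\Tr(\tilde\rho\,\GHZ_b^x)$ by the
stated rule, whatever the other entries are.

During a readout, the entry $f$ with label $(b,x)$ solves $df=2\sqrt\Gamma xf\,dY$. It is
multiplied by $e^{\mu xy-\mu^2/2}$ with $\mu=2\sqrt{\Gamma\delta}$. This is the density of
$\mathcal N(\mu x,1)$ with respect to $\mathcal N(0,1)$, which proves (i).

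For the other operations, averaging over the record removes the stochastic term
of~\eqref{lin}. In a flip, $H$ commutes with $L_x$. The resulting map is conjugation by
$\prod_j(\sigma_x^{(j)})^{\hat b_j}$ composed with the flow of $F_1$, and this flow fixes
the diagonal entries. This proves (iii).

In a pulse, $H$ and $L_x$ preserve the plane spanned by $|b\rangle$ and
$|\bar b\rangle$. They act there as $\varsigma\omega\sigma_z/2$ and $\sigma_x$, with
$\omega=\pi\kappa/\tau$. The corresponding block of the state has constant trace, and its
Bloch coordinates satisfy
\begin{equation}
\dot{\mathsf x}=-\varsigma\omega\,\mathsf y,\qquad
\dot{\mathsf y}=\varsigma\omega\,\mathsf x-2M\mathsf y .
\label{bloch}
\end{equation}
Solving gives
$\mathsf x(\tau)=\lambda_\tau(\kappa)\mathsf x(0)+\varsigma\lambda'\mathsf y(0)$, with
$\lambda'$ independent of $\varsigma$. The last term disappears on averaging over
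$\varsigma$. Since $\mathsf x$ is the difference of the two diagonal entries of the
sector, (ii) follows.
\end{proof}

Probabilities concerning a procedure will refer to this chain. A pulse with zero weights
keeps the label, and we use it to extend a procedure to a prescribed duration.

\begin{lemma}
Let $\tau>0$. Then $\lambda_\tau(0)=1$ and, for integer $\kappa$,
\begin{enumerate}
\item[(i)] $(-1)^\kappa\lambda_\tau(\kappa)\geq1-2M\tau$;
\item[(ii)] $(-1)^\kappa\lambda_\tau(\kappa)\to e^{-M\tau}$ as $|\kappa|\to\infty$;
\item[(iii)] $\sup_{\kappa\neq0}|\lambda_\tau(\kappa)|<1$.
\end{enumerate}
\label{lem:lambda}
\end{lemma}
\begin{proof}
Start~\eqref{bloch} at $(1,0)$, so that $\mathsf x(\tau)=\lambda_\tau(\kappa)$. For
$\kappa=0$ the solution is constant. The flow is a contraction, because
$\frac d{dt}(\mathsf x^2+\mathsf y^2)=-4M\mathsf y^2$. By Duhamel's formula, at time $\tau$
it differs in norm by at most $2M\tau$ from the rotation by $\varsigma\pi\kappa$. This gives
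(i). Next, $\Omega-\pi|\kappa|\to0$ gives (ii). If $\kappa\neq0$, then
$\dot{\mathsf y}(0)\neq0$ and so $|\lambda_\tau(\kappa)|<1$. Together with (ii), this gives
(iii).
\end{proof}

A \emph{slow pulse} is a pulse of length $\tau_0:=\pi/U$. It allows all weights with
$\|a\|_\infty\leq2$. Set
\[
p:=\inf_{\kappa\in\mathbb Z\setminus\{0\}}\tfrac12\big(1-\lambda_{\tau_0}(\kappa)\big)
\in(0,1].
\]
A \emph{long readout} has a fixed length $\delta_0$, so large that the sign of its output
differs from $x$ with a probability $p_0\leq p/16$. A \emph{probe} consists of a long
readout, a slow pulse and another long readout. If the pulse has index $\kappa$, the product
$z$ of the signs of the two outputs has conditional mean
\begin{equation}
(1-2p_0)^2\lambda_{\tau_0}(\kappa),
\label{probe}
\end{equation}
whatever the initial value of $x$.

\subsection{Slow and fast decoding}

An \emph{encoder} on $r$ bits is a map $a:\Ft^r\to\mathbb R^n$. Its \emph{amplitude} is
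$\max_\gamma\|a(\gamma)\|_\infty$. We say that it \emph{encodes} $v\in\Ft^r$ in the sector
$b$ if, for every $\gamma$, the index $\kappa(a(\gamma),b)$ is an integer congruent to
$\gamma\cdot v$ modulo $2$. The controller knows the encoder and wants to learn $v$. The
two procedures below contain no flip, so they preserve the sector.

The first one works for amplitudes up to $1$, at a poor but positive rate.

\begin{lemma}[Slow decoding]
There are constants $K$ and $n_1$ with the following property. For $n\geq n_1$ and every
encoder on $r$ bits of amplitude at most $1$, there is a procedure of duration $Kr$ which,
from any label in whose sector $v$ is encoded, returns $v$ with probability at least
$1-e^{-r}$.
\label{lem:slow}
\end{lemma}
\begin{proof}
For small $U$, the sign of $\lambda_{\tau_0}(\kappa)$ need not be $(-1)^\kappa$. We correct
this by making the index large. Let $a'$ have independent fair entries $\pm1$ on the first
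$2\lfloor n/2\rfloor$ qubits, and entry $0$ on the remaining qubit if there is one. In every
sector, $S:=\kappa(a',b)$ is a sum of $2\lfloor n/2\rfloor$ independent fair signs. It is
even, and its largest atom tends to $0$ as $n\to\infty$. By
Lemma~\ref{lem:lambda}(ii), there is $n_1$ such that
\[
(-1)^\kappa\,\E\,\lambda_{\tau_0}(\kappa+S)\geq\tfrac12e^{-M\tau_0}
\qquad\text{for all }\kappa\in\mathbb Z,\ n\geq n_1 .
\]
Put $\chi:=\frac12(1-2p_0)^2e^{-M\tau_0}$ and $l:=\lceil16/\chi^2\rceil r$. For
$i=1,\dots,l$, draw $\gamma_i$ uniformly in $\Ft^r$ and a fresh $a'$. Perform a probe with
weights $a(\gamma_i)+a'$, and let $z_i$ be the product of its two signs. Return a vector $v'$
maximizing $\sum_i(-1)^{\gamma_i\cdot v'}z_i$.

By~\eqref{probe}, the mean of $(-1)^{\gamma_i\cdot v}z_i$ given $\gamma_i$ and the past is at
least $\chi$. For $v'\neq v$, we have $\gamma_i\cdot v'\neq\gamma_i\cdot v$ with probability
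$1/2$. Hence $\Delta_i:=\frac12\big((-1)^{\gamma_i\cdot v}-(-1)^{\gamma_i\cdot v'}\big)z_i$ has
conditional mean at least $\chi/2$. By~\eqref{azuma} and a union bound, the error probability
is at most $2^re^{-l\chi^2/8}\leq e^{-r}$. The duration is $Kr$ with
$K=\lceil16/\chi^2\rceil(2\delta_0+\tau_0)$.
\end{proof}

The second procedure works at a rate close to $2\Gamma$, but only for encoders of small
amplitude.

\begin{lemma}[Fast decoding]
For every $\epsilon\in(0,1)$ there are positive constants $a_*$, $\delta$, $c_0$ and $r_0$
with the following property. For every encoder on $r\geq r_0$ bits of amplitude at most $a_*$,
there is a procedure which, from any label in whose sector $v$ is encoded, returns $v$ with
probability at least $1-e^{-c_0r}$. It consists of $l$ readouts of length $\delta$ and $l$
pulses of length at most $\epsilon\delta$, where
\[
l\delta\leq(1+\epsilon)\frac{r\log2}{2\Gamma}.
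\]
\label{lem:fast}
\end{lemma}
\begin{proof}
Let $\mu:=\sqrt\epsilon/2$ and $\delta:=\mu^2/(4\Gamma)$, and write
$\mathsf h(\nu):=-\nu\log\nu-(1-\nu)\log(1-\nu)$. Since $2(1+\mu^2)<2+\epsilon$, we can choose
$\mu'\in(0,\mu)$ and $\nu\in(0,1/2)$ such that
\begin{equation}
\frac{\mu'^2}{2(1+\mu^2)}>\frac{\mu^2}{2+\epsilon}+2\mathsf h(\nu).
\label{gap}
\end{equation}
Set
\[
\tau:=\min\Big\{\epsilon\delta,\frac{\nu}{2M}\Big\},\qquad
a_*:=\frac{2U\tau}\pi,\qquad
l:=\Big\lceil\frac{(2+\epsilon)r\log2}{\mu^2}\Big\rceil .
\]
The bound on $l\delta$ holds for large $r$.

Put $\gamma_0=0$, and draw $\gamma_1,\dots,\gamma_l$ independently and uniformly in $\Ft^r$. At
step $i$, apply a pulse of length $\tau$ with weights $a(\gamma_i+\gamma_{i-1})$, then a readout
of length $\delta$. Let $x_i$ be the value of $x$ after step $i$, and let
$e_i:=(-1)^{\gamma_i\cdot v}x_i$. The outputs are
\[
y_i=\mu\,e_i(-1)^{\gamma_i\cdot v}+\xi_i .
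\]
The pulses do not depend on these outputs, so $(\xi_i)$ is independent of $(\gamma_i,e_i)$. By
Lemma~\ref{lem:lambda}(i), the event $e_i\neq e_{i-1}$ has conditional probability at most
$M\tau\leq\nu/2$.

Let $\mathcal E$ be the set of sequences in $\{\pm1\}^l$ with at most $\nu l$ sign changes. Then
$|\mathcal E|\leq2e^{l\mathsf h(\nu)}$. The procedure maximizes
\[
Z(v',e'):=\sum_{i=1}^le'_i(-1)^{\gamma_i\cdot v'}y_i
\]
over $\Ft^r\times\mathcal E$ and returns the first component of a maximizer. An error requires one
of the following three events, where $e=(e_1,\dots,e_l)$.
\begin{enumerate}
\item $e\notin\mathcal E$. Applying~\eqref{azuma} to $\nu-1_{\{e_i\neq e_{i-1}\}}$ bounds its
probability by $e^{-l\nu^2/8}$.
\item $Z(v,e)\leq\mu'l$. The law of $Z(v,e)$ is $\mathcal N(\mu l,l)$, so the probability is at
most $e^{-l(\mu-\mu')^2/2}$.
\item $e\in\mathcal E$, and $Z(v',e')\geq\mu'l$ for some $v'\neq v$ and $e'\in\mathcal E$.
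\end{enumerate}
In the third event, $e$ may be correlated with the $\gamma_i$, so we also take a union bound over
its value. For fixed $v'\neq v$ and $e',e''\in\mathcal E$, consider
\[
\mu\sum_ie'_ie''_i(-1)^{\gamma_i\cdot(v+v')}+\sum_ie'_i(-1)^{\gamma_i\cdot v'}\xi_i .
\]
This variable equals $Z(v',e')$ when $e=e''$. Its first sum consists of independent fair signs.
Given the $\gamma_i$, its second sum has law $\mathcal N(0,l)$. Its moment generating function at
$t$ is therefore at most $e^{l(1+\mu^2)t^2/2}$. By Chernoff's bound, the third event has
probability at most
\[
2^r|\mathcal E|^2\exp\Big(-\frac{l\mu'^2}{2(1+\mu^2)}\Big).
\]
Since $r\log2\leq l\mu^2/(2+\epsilon)$, this is exponentially small in $l$ by~\eqref{gap}.
\end{proof}

\subsection{Reachability of the target state in optimal time}

We must now describe almost all of $b$ through encoders of small amplitude, with almost no
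redundancy. The tool is a modular form of Lindstr\"om's coin-weighing construction~\cite{Lin}.
Its proof is recalled in Appendix~\ref{app:coins}.

\begin{lemma}
For every integer $d\geq1$ and every $\epsilon>0$, there are integers $q,s\geq1$ with
$qd\leq(1+\epsilon)s$ and a matrix $A\in\{0,1\}^{q\times s}$ such that
$u\mapsto Au\bmod2^d$ is injective on $\{0,1\}^s$.
\label{lem:coins}
\end{lemma}

\begin{proposition}
Let $\epsilon\in(0,1)$. There is $c_1>0$ such that, for all large $n$, there is a procedure
$\Prep_\epsilon$ with the following properties.
\begin{enumerate}
\item[(i)] From every initial label, the final label is $(0,+1)$ with probability at least
$1-e^{-c_1n}$.
\item[(ii)] The readouts belonging to fast decodings last at most $(1+3\epsilon)T_n$ in total. All
the other operations last at most $6\epsilon T_n$ in total.
\end{enumerate}
\label{prop:prep}
\end{proposition}
\begin{proof}
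Take $K$ from Lemma~\ref{lem:slow} and $a_*$ from Lemma~\ref{lem:fast}. Choose integers
$d>d_0\geq0$ such that
\begin{equation}
2^{-d_0-1}\leq a_*,\qquad\frac{2K(d_0+1)}d\leq\frac{\epsilon\log2}{2\Gamma}.
\label{choice}
\end{equation}
Then take $q$, $s$ and $A$ from Lemma~\ref{lem:coins}. None of these depends on $n$.

Form $r:=\lfloor n/s\rfloor$ disjoint blocks of $s$ qubits. Let $b^\beta\in\{0,1\}^s$ be the
restriction of the sector $b$ to the block $\beta$, and let $w_i^\beta:=(Ab^\beta)_i$. For
$1\leq i\leq q$ and $0\leq j<d$, the \emph{digit} $(i,j)$ of the block $\beta$ is
$\lfloor2^{-j}w_i^\beta\rfloor\bmod2$. By Lemma~\ref{lem:coins}, blocks with the same $qd$ digits
have the same content.

\emph{Step 1: sorting the blocks.}
There is one stage for each pair $(i,j)$, in lexicographic order. Before a stage, the controller
holds the partition of the blocks into classes on which all earlier digits agree. It does not need
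the values of these digits. Initially there is a single class.

At stage $(i,j)$, choose a leader in each class. Define $v\in\Ft^r$ by setting $v_\beta=1$ exactly
when the digit $(i,j)$ of $\beta$ differs from that of its leader. Knowing $v$ gives the next
partition, so we construct an encoder for $v$.

Let $\gamma\in\Ft^r$. In each class, select the non-leaders with $\gamma_\beta=1$, and also select
the leader if their number is odd. Put $g_\beta=1$ on half of the selected blocks of each class,
$g_\beta=-1$ on the other half, and $g_\beta=0$ elsewhere. Let $a(\gamma)$ give the weight
$2^{-j-1}g_\beta A_{i,k}$ to the $k$-th qubit of the block $\beta$, and the weight $0$ to qubits
outside the blocks. The $g_\beta$ sum to zero on each class, and $w_i^\beta\bmod2^j$ is constant on
each class. Therefore
\[
\kappa(a(\gamma),b)=2^{-j-1}\sum_\beta g_\beta\Big(\sum_kA_{i,k}-2w_i^\beta\Big)
=-\sum_\beta g_\beta\lfloor2^{-j}w_i^\beta\rfloor .
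\]
This is an integer. Modulo $2$ it is the sum of the digits $(i,j)$ of the selected blocks, which is
$\gamma\cdot v$ by the selection rule. So $a$ encodes $v$, with amplitude at most $2^{-j-1}$. We use
slow decoding if $j<d_0$ and fast decoding if $j\geq d_0$.

\emph{Step 2: reading one block per class.}
There are now at most $2^{qd}$ classes, each made of blocks with equal content. Choose a leader in
each. Let $J$ be the set of qubits, other than the first one, that lie in a leader or in no block.
Then $|J|\leq s(2^{qd}+1)\leq r$ for large $n$, so we may identify $J$ with a set of coordinates of
$\Ft^r$. Since $b_1=0$, the weights $\frac12\sum_{j\in J}\gamma_j(\mathbf e_1-\mathbf e_j)$ have index
$\sum_{j\in J}\gamma_jb_j$. Subtracting an even integer from the first weight brings it into $[-1,1]$
and preserves the parity of the index. We obtain an encoder of amplitude at most $1$ for
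$(b_j)_{j\in J}$, completed by zeros. One slow decoding recovers this vector, and with it all of $b$.

If a decoding in Steps 1 and 2 fails, the procedure continues with the wrong data. The durations, the
amplitude bounds and the bound on the number of classes are unaffected. By considering the first
failure, we see that the final estimate $\hat b\in\mathbb B$ differs from $b$ with probability at most
$(qd+1)\max\{e^{-r},e^{-c_0r}\}$.

\emph{Step 3: correction.}
Apply the flip by $\hat b$, which leads to the sector $0$ if $\hat b=b$. To correct $x$, use a counter
$k\geq0$, initially $0$. Each round consists of a long readout, with output $y$, and a slow pulse.
\begin{itemize}
\item If $y>0$, increase $k$ by $1$ and use zero weights.
\item If $y\leq0$ and $k\geq1$, decrease $k$ by $1$ and use zero weights.
\item If $y\leq0$ and $k=0$, use the weights $\mathbf e_1$, whose index is $1$.
\end{itemize}
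Let $C:=k$ if $x=1$, and $C:=-1-k$ if $x=-1$. In one round, $C$ changes by at most $1$. If the readout
has the right sign, $C$ does not decrease, and it increases with probability at least $p$. The
increments of $C$ thus have conditional mean at least $(1-p_0)p-p_0\geq p/2$. Initially $C\geq-1$, and
$x=-1$ means $C\leq-1$. By~\eqref{azuma}, the probability that $x=-1$ after $l$ rounds is at most
$e^{-lp^2/8}$. We take $l=\lfloor\epsilon T_n/(2\delta_0+2\tau_0)\rfloor$. Both $r$ and $l$ grow linearly
in $n$, which proves (i).

\emph{Step 4: duration.}
We have $qdr\leq(1+\epsilon)sr\leq(1+\epsilon)n$. There are at most $qd$ fast decodings. Their readouts
last at most $(1+\epsilon)^2T_n\leq(1+3\epsilon)T_n$, and their pulses last at most $4\epsilon T_n$.
By~\eqref{choice}, the $qd_0+1$ slow decodings last at most
\[
(d_0+1)Kqr\leq\frac{2K(d_0+1)n}{d}\leq\epsilon T_n .
\]
Step 3 lasts at most $\pi/(2U)+\epsilon T_n/2\leq\epsilon T_n$ for large $n$. This proves (ii).
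\end{proof}

\subsection{Feedback controller design}

The procedure $\Prep_\epsilon$ disturbs the target. Near the target we use instead a test that leaves
it invariant.

\begin{lemma}
For all $n\geq2$ and $l\geq1$, there is a procedure $\Test_l$, made of $l$ probes, which ends by
accepting or rejecting and has the following properties.
\begin{enumerate}
\item[(i)] The final label is $(0,+1)$ if and only if the initial label is $(0,+1)$. Along
System~\eqref{SME}, $\Tr(\rho_t\tar)$ is a martingale during the procedure.
\item[(ii)] The label $(0,+1)$ is rejected with probability at most $e^{-lp^2/128}$. Every other label
is accepted with probability at most $e^{-lp^2/128}$.
\end{enumerate}
\label{lem:test}
\end{lemma}
\begin{proof}
For each probe, draw fresh fair bits $\gamma_1,\dots,\gamma_{n-1}\in\{0,1\}$ and use the weights
$a=\frac12\sum_{j<n}\gamma_j(\mathbf e_j-\mathbf e_{j+1})$. The index is the integer
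$\sum_{j<n}\gamma_j(b_{j+1}-b_j)$. It vanishes for $b=0$, so the two labels of this sector are fixed
and $H_t\tar=0$. As also $L_x\tar=\tar$, the bounded process $\Tr(\rho_t\tar)$ has no drift. This proves
(i).

Say that a probe raises an alarm if one of its two outputs is negative. For the label $(0,+1)$, this
has probability at most $2p_0\leq p/8$. For $(0,-1)$, it has probability at least $1-p_0$. If $b\neq0$,
then $b$ is not constant, so the index is odd with probability $1/2$. The pulse then changes $x$ with
probability at least $p$, in which case $x=-1$ during one of the two readouts. For every label other
than $(0,+1)$, an alarm therefore has conditional probability at least $(1-p_0)p/2\geq3p/8$. We accept
when there are fewer than $pl/4$ alarms. Applying~\eqref{azuma} to $\pm(1_{\rm alarm}-p/4)$ gives (ii).
\end{proof}

Fix $\theta>1$ and put $T:=\theta T_n$. Let $\Prep$ be $\Prep_\epsilon$ with
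$\epsilon=\min\{1/2,(\theta-1)/9\}$, and let $\Test$ be $\Test_l$ with
$l=\lfloor T/(2\delta_0+\tau_0)\rfloor$. Extend both to duration $T$. There is $c_2>0$ such that, for
large $n$, the error probabilities in Proposition~\ref{prop:prep}(i) and Lemma~\ref{lem:test}(ii) are at
most $\zeta^4$, where $\zeta:=e^{-c_2n}$. On each interval $[jT,(j+1)T)$, the controller uses a fresh part
of the seed and runs
\begin{equation}
\Test\quad\text{if }D(\rho_{jT})\leq\zeta,\qquad\qquad
\Prep\quad\text{if }D(\rho_{jT})>\zeta .
\label{switch}
\end{equation}
Its inputs are piecewise constant and satisfy \textbf{(A2)}.

\subsection{Main result on feedback exponential stabilization}

\begin{theorem}
Assume \textbf{(A1)}, and let $U>0$ and $\theta>1$. There are $c>0$ and $n_0$, depending only on
$\theta$, $U$, $M$ and $\eta$, such that for $n\geq n_0$ the controller~\eqref{switch} satisfies
\textbf{(A2)} and the following holds.
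\begin{enumerate}
\item[(i)] For every $\rho_0\in\mathcal S_N$ and every $t\geq\theta T_n$,
\[
\E\,d_B(\rho_t,\tar)\leq\sqrt2\,e^{-ct}.
\]
\item[(ii)] The target $\tar$ is invariant and locally stable in probability. It is exponentially stable
in mean and almost surely, with average and sample Lyapunov exponents at most $-c$.
\end{enumerate}
\label{thm:main}
\end{theorem}
\begin{proof}
Consider the Lyapunov function $V(\rho):=\min\{1,D(\rho)/\zeta\}$. We first show that
\begin{equation}
\E\,V(\rho_T)\leq3\zeta\,V(\rho_0)\qquad\text{for all }\rho_0\in\mathcal S_N.
\label{contract}
\end{equation}
Write $D_t:=D(\rho_t)$. If $D_0>\zeta$, then $V(\rho_0)=1$. Lemma~\ref{lem:chain} and
Proposition~\ref{prop:prep} give $\E D_T^2\leq\zeta^4$, so that $\E V(\rho_T)\leq\zeta$.

If $D_0\leq\zeta$, let $\mathcal A$ be the event that $\Test$ accepts. Lemmas~\ref{lem:chain}
and~\ref{lem:test} give
\[
\E D_T^2=D_0^2,\qquad\E(1_{\mathcal A}D_T^2)\leq\zeta^4D_0^2,\qquad
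\Pb(\mathcal A^c)\leq\zeta^4+D_0^2 .
\]
We apply the Cauchy-Schwarz inequality on $\mathcal A$ and on $\mathcal A^c$, and obtain
\[
\E D_T\leq\zeta^2D_0+D_0\sqrt{\zeta^4+D_0^2}\leq(2\zeta^2+\zeta)D_0\leq3\zeta D_0 .
\]
This proves~\eqref{contract}.

Set $c:=c_2n/(4T)$, which does not depend on $n$. For large $n$ we have
$3\zeta\leq\zeta^{1/2}=e^{-2cT}$. Since the seeds are fresh, $(\rho_{jT})_{j\geq0}$ is a Markov chain,
and~\eqref{contract} gives $\E V(\rho_{jT})\leq e^{-2cjT}V(\rho_0)$.

We next control the state between switching times. During $\Test$, the process $D_t$ is a non-negative
supermartingale by Lemma~\ref{lem:test}(i), and $D_{jT}\leq V(\rho_{jT})$. During $\Prep$, we have
$D_t\leq1=V(\rho_{jT})$. Hence, for $t\in[jT,(j+1)T]$ and $R\in(0,1]$,
\begin{equation}
\E D_t\leq e^{-2cjT}V(\rho_0),\qquad
\Pb\Big(\sup_{jT\leq t'\leq(j+1)T}D_{t'}\geq R\Big)\leq\frac{e^{-2cjT}V(\rho_0)}R .
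\label{slots}
\end{equation}

If $t\geq T$ and $j=\lfloor t/T\rfloor$, then $2jT\geq t$. So (i) follows from~\eqref{slots}
and~\eqref{bures}. For all $t\geq0$ we get $\E D_t\leq\zeta^{-1}e^{cT}e^{-ct}D_0$, which gives invariance
and exponential stability in mean. Summing the second bound in~\eqref{slots} over $j$ gives local
stability in probability. Finally, take $R=e^{-cjT}$. By the Borel-Cantelli lemma, almost surely
$D_t<e^{-cjT}$ on $[jT,(j+1)T]$ for all large $j$. The sample Lyapunov exponent is therefore at most $-c$.
\end{proof}

By Theorem~\ref{thm:limit}, statement (i) fails for large $n$ if $\theta<1$, for every choice of Hermitian
measurement operators of total strength $\Gamma$ and every controller.

\begin{remark}
The $z$-type channels can also be removed for each fixed $n\geq2$. A probe with weights
$\frac12(\mathbf e_1-\mathbf e_j)$ has index $b_j$, and $\lambda_{\tau_0}(0)\neq\lambda_{\tau_0}(1)$.
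By~\eqref{probe}, repeating these probes determines $b$ with arbitrarily small error. Step 3 of
Proposition~\ref{prop:prep}, with enough rounds, and Lemma~\ref{lem:test} apply for all $n$. For some $T$ we
thus obtain $\Prep$ and $\Test$ with $\zeta=1/9$. The proof above then gives Theorem~\ref{thm:main}(ii) with
$c=\log3/(2T)$, where $T$ now depends on $n$.
\end{remark}

\begin{remark}
For a general target, the rate guaranteed in~\cite{LAM} is at most $\Gamma_z\ell^2/(2m_z)$, in the notation of
that paper. The sum $\mathbf L_z$ of its $m_z$ $z$-type operators has $2^{n-1}$ eigenvalues at mutual distance
at least $\ell$, and $\Gamma_z\|\mathbf L_z\|^2\leq m_z\Gamma$. This rate is therefore at most
$2\Gamma/(2^{n-1}-1)^2$, whereas $c$ does not depend on $n$. A second estimate in~\cite{LAM} covers targets
with a well separated extreme eigenvalue. It need not deteriorate with $n$, but it concerns only the limit
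$t\to\infty$. We do not claim that $c$ is optimal.
\end{remark}

\section{Optimal fidelity before the cutoff}
\label{sec:sharp}

We now show that the exponent in Theorem~\ref{thm:limit} is exact. It is attained by running the preparation
with shorter readouts.

\begin{theorem}
Assume \textbf{(A1)}, and let $U>0$ and $\theta\in(0,1)$. Let $\Phi_n(\theta)$ be the supremum of
$\E\,\Tr(\rho_{\theta T_n}\tar)$ over all controllers satisfying \textbf{(A2)}, with $\rho_0=\mathds 1/N$. Then
\[
\lim_{n\to\infty}-\frac1n\log_2\Phi_n(\theta)=(1-\sqrt\theta)^2 .
\]
The limit is unchanged if the supremum is taken over all controllers and all Hermitian measurement operators
and efficiencies of total strength $\Gamma=\eta M$.
\label{thm:sharp}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:limit}, it suffices to bound $\Phi_n(\theta)$ from below. Let $0<\epsilon<\theta/9$ and
$\theta':=\theta-9\epsilon$. In $\Prep_\epsilon$, replace the length $\delta$ of each readout of a fast decoding
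by $\theta'\delta$, and keep all decision rules. By Proposition~\ref{prop:prep}(ii), the new procedure lasts at
most $(\theta'(1+3\epsilon)+6\epsilon)T_n\leq\theta T_n$. We extend it to duration $\theta T_n$.

Let $\mathsf P$ and $\mathsf P'$ be the joint laws of the labels, random bits and outputs for the original and the
new procedure. They have the same initial law and the same transitions, except at the shortened readouts. There
the output has law $\mathcal N(\mu x,1)$ under $\mathsf P$ and $\mathcal N(\sqrt{\theta'}\mu x,1)$ under
$\mathsf P'$, with $\mu^2=4\Gamma\delta$. Each such readout contributes $2\Gamma\delta(1-\sqrt{\theta'})^2$ to the
relative entropy. The chain rule and Proposition~\ref{prop:prep}(ii) give
\[
\mathrm{KL}(\mathsf P\|\mathsf P')\leq(1+3\epsilon)(1-\sqrt{\theta'})^2\,n\log2 .
\]
Let $\mathcal A$ be the event that the final label is $(0,+1)$. The data processing inequality yields
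\[
-\mathsf P(\mathcal A)\log\mathsf P'(\mathcal A)\leq\mathrm{KL}(\mathsf P\|\mathsf P')+\log2 .
\]
Here $\mathsf P(\mathcal A)\to1$, and $\mathsf P'(\mathcal A)\leq\Phi_n(\theta)$ by Lemma~\ref{lem:chain}. Thus
\[
\limsup_{n\to\infty}-\frac1n\log_2\Phi_n(\theta)\leq(1+3\epsilon)(1-\sqrt{\theta-9\epsilon})^2,
\]
and we let $\epsilon$ tend to $0$.
\end{proof}

\section{Conclusion and perspectives}

For Hermitian diffusive measurements of total strength $\Gamma$, the optimal time to bring a maximally mixed
register of $n$ qubits close to a GHZ state is $(1+o(1))\,n\log2/(2\Gamma)$. With zero free Hamiltonian, the
$x$-type measurement and single-qubit fields of any fixed amplitude attain this time, and they then stabilize
the target exponentially at a rate independent of $n$.

The construction is asymptotic. The threshold $n_0$ is very large when $U$ or $\theta-1$ is small, and the
decoders use exhaustive search. It remains open how fast $U$ may decrease with $n$ before the cutoff moves, how
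wide the cutoff window is, and whether a static feedback law with one input can reach the same time.

\appendix
\section{Proof of Inequality~\eqref{drift}}
\label{app:drift}

At a fixed time, work in an eigenbasis of $\tilde\rho>0$, with eigenvalues $\varrho_i$. Let
\[
\phi_{ij}:=\alpha\,\frac{\varrho_i^{\alpha-1}-\varrho_j^{\alpha-1}}{\varrho_i-\varrho_j}\geq0,
\]
extended by continuity when $\varrho_i=\varrho_j$. In a Hermitian direction $B$, the function
$\Tr(\tilde\rho^\alpha)$ has first derivative $\alpha\Tr(\tilde\rho^{\alpha-1}B)$ and second derivative
$\sum_{i,j}\phi_{ij}|B_{ij}|^2$, see~\cite[Section~V.3]{Bha}. The Hamiltonian term of~\eqref{lin} contributes
nothing, since $\Tr(\tilde\rho^{\alpha-1}[H,\tilde\rho])=0$.

Consider one channel, with operator $L$ and efficiency $\eta$. Its dissipative term contributes
\[
\alpha\sum_{i,j}|L_{ij}|^2\varrho_i^{\alpha-1}(\varrho_j-\varrho_i)
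=-\frac12\sum_{i,j}|L_{ij}|^2\phi_{ij}(\varrho_i-\varrho_j)^2 .
\]
Its It\^o correction is $\frac\eta2\sum_{i,j}|L_{ij}|^2\phi_{ij}(\varrho_i+\varrho_j)^2$. Since $\eta\leq1$, the sum
of the two is at most $2\eta\sum_{i,j}|L_{ij}|^2\varrho_i\varrho_j\phi_{ij}$.

The quantity $\varrho_i\varrho_j\phi_{ij}$ equals $\alpha(\alpha-1)$ times the mean of the convex function
$y\mapsto y^{-\alpha}$ on the interval with endpoints $1/\varrho_i$ and $1/\varrho_j$. It is therefore at most
$\alpha(\alpha-1)(\varrho_i^\alpha+\varrho_j^\alpha)/2$. The contribution of the channel is thus at most
\[
2\eta\alpha(\alpha-1)\Tr(L^2\tilde\rho^\alpha)\leq2\eta\|L\|^2\alpha(\alpha-1)\Tr(\tilde\rho^\alpha).
\]
Summing over the channels gives~\eqref{drift}.

\section{Proof of Lemma~\ref{lem:coins}}
\label{app:coins}

Let $h$ be a large integer. Index the rows of $A$ by the subsets $S$ of $\{1,\dots,h\}$, so that $q=2^h$. Index the
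columns by the pairs $(I,j)$ with $I\subseteq\{1,\dots,h\}$, $|I|\geq d$ and $0\leq j<d$. Then $s/(qd)\to1$ as
$h\to\infty$, so $qd\leq(1+\epsilon)s$ for large $h$.

A set $I$ with $|I|\geq d$ has $2^{|I|-1}\geq2^j$ subsets of even size. Choose a family $\mathcal C_{I,j}$ of $2^j$ of
them. Put $A_{S,(I,j)}=1$ if $S\cap I\in\mathcal C_{I,j}$, and $A_{S,(I,j)}=0$ otherwise. Then
\[
\sum_{S\subseteq I'}(-1)^{|S|}A_{S,(I,j)}=
\begin{cases}
2^j,&\text{if }I'=I,\\
0,&\text{if }I'\not\subseteq I .
\end{cases}
\]
In the second case, adding or removing a fixed element of $I'\setminus I$ cancels the terms in pairs.

Let $v\in\{-1,0,1\}^s$ be the difference of two distinct binary vectors. Choose $I'$ maximal for inclusion among the
sets such that $v_{(I',j)}\neq0$ for some $j$. Then
\[
\sum_{S\subseteq I'}(-1)^{|S|}(Av)_S=\sum_{j=0}^{d-1}2^jv_{(I',j)} .
\]
The right-hand side is a non-zero integer of absolute value less than $2^d$. Hence $Av\not\equiv0$ modulo $2^d$,
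which proves the lemma.

\end{document}
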